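\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assume}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\bdA}{{\boldsymbol{\alpha}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Elementary Convergence Proof for Safety Verification via Occupation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the theorem of Chen, Chen and Preciado that a hierarchy of semidefinite programs converges to the expected time a polynomial system spends in an unsafe region. We construct a nearly optimal sum-of-squares certificate directly. Taylor steps solve the transport equation up to an error with small coefficients, and completing a square absorbs that error. The same certificate proves exactness and strong duality for the underlying linear program. The argument uses no Positivstellensatz in several variables, no superposition principle, no weak-$*$ compactness and no regularity of a value function. The original proof relies on two properties that its statement omits; both hold once a redundant ball constraint is added to the state set. Finally, we show by examples that the statement is false if they are dropped.
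\end{abstract}

\section{Introduction}
A system that tolerates brief exposure to a hazard is safe if it does not stay too long in the hazardous region. For polynomial dynamics, Chen, Chen and Preciado~\cite{ccp} express the expected exposure time $\tau$ as the value $p^\star$ of a linear program (LP) over measures, with dual value $d^\star$. They approximate these by the values $p_r^\star$ of semidefinite programs (SDPs) and $d_r^\star$ of sum-of-squares (SOS) programs. Their main result~\cite[Theorem~4]{ccp}, together with their Theorems~1 and~2, reads
\begin{equation}\label{eq:main}
d_r^\star=p_r^\star\ \downarrow\ p^\star=d^\star=\tau .
\end{equation}

The known proofs of such results use either (i) compactness or (ii) value functions. The proof in~\cite{ccp} is of the first kind. It identifies $p^\star$ through a superposition principle~\cite[Lemma~3]{hk} and a theorem on volumes~\cite{hls}. It obtains $p^\star=d^\star$ from infinite-dimensional duality and Alaoglu's theorem. Following~\cite{lhpt}, it then extracts a limit of truncated moment sequences and represents the limit by Putinar's theorem~\cite{putinar}. Tacchi~\cite{tacchi} shortens this scheme, under ball constraints, by deducing LP duality from convergence. His argument keeps compactness and Putinar's theorem, and $p^\star=\tau$ still needs a separate proof.

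Proofs of the second kind were developed for optimal control by Korda, Henrion and Jones~\cite{khj}, Jones and Peet~\cite{jp}, and Schlosser, Tacchi and Lazarev~\cite{stl}. They are the closest to ours. One establishes or assumes regularity of a value function, approximates it and its derivatives by a polynomial, and shifts the polynomial to make it strictly feasible. The approximation error is controlled through its values on the state set, so Putinar's theorem is again needed to produce a certificate.

In this paper, we make the \emph{coefficients} of the error small. This is possible because the Taylor series along a polynomial vector field converges, in the coefficient norm, for a time step that does not depend on the polynomial being expanded. An error with small coefficients has a one-line SOS certificate. Convergence and LP duality then follow from Weierstrass--Bernstein approximation and the factorization of polynomials in one variable. The individual devices are known, and we credit them where they appear. To our knowledge, their use to remove both the value function and the Positivstellensatz is new.

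The hypotheses of~\cite[Theorem~4]{ccp} need a correction. Its statement asks only that the compact state set and the unsafe set have nonempty interior. Its proof also takes for granted that the hypothesis of Putinar's theorem holds and that each SDP has a compact feasible set. We prove all of~\eqref{eq:main} from these two properties. We need the first for the state set only, and we need no interior points. We also show that nonempty interiors alone imply neither $p_r^\star=d_r^\star$ nor $d_r^\star\to p^\star$.

Section~II fixes the setting and Section~III recalls the LP. Section~IV states three lemmas and the main theorem. Section~V gives the two counterexamples and Section~VI concludes. The proofs are in the appendix.

\textbf{Notations:} We write $\x^\bdA=\prod_i x_i^{\alpha_i}$, $|\x|^2=\sum_i x_i^2$ and $s_+=\max(s,0)$. The space $\R[t,\x]_r$ consists of the real polynomials of degree at most $r$. The finite nonnegative Borel measures on $\mathcal S$ form the cone $\mathcal M_+(\mathcal S)$. The bracket $\langle h,\nu\rangle$ denotes the integral of $h$ against a measure $\nu$, or the value at $h$ of a linear functional $\nu$.

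\section{Problem Statement}
Let $f=(f_1,\dots,f_n)$ be a polynomial vector field, let $T>0$, and consider
\begin{equation}\label{eq:ode}
\dot\x(t)=f(t,\x(t)),\qquad t\in[0,T],\qquad \x(0)\sim\mu_0 .
\end{equation}
The state set $\X\subset\R^n$ and the unsafe set $\X_u\subseteq\X$ are compact, and each is described by finitely many non-strict polynomial inequalities. The initial law $\mu_0$ is any probability measure on $\X$. As in~\cite{ccp}, the trajectories issued from $\mu_0$ remain in $\X$ up to time $T$. Nothing is assumed about other trajectories.

Put $\K=[0,T]\times\X$ and $\K_u=[0,T]\times\X_u$. These sets are described by adding $t(T-t)\ge0$ to the inequalities for $\X$ and $\X_u$.

\begin{problem}
Given a polynomial $g$ that is nonnegative on $\K_u$, compute
\[
\tau=\mathbb E\left[\int_0^T g(t,\x(t))\,\mathbf 1_{\X_u}(\x(t))\,dt\right].
\]
\end{problem}
The choice $g\equiv1$ gives the expected exposure time.

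\section{Occupation Measure-based Reformulation}
\subsection{Occupation measures and Liouville equation}
Define the occupation measure $\bar\mu$ on $\K$ by $\langle h,\bar\mu\rangle=\mathbb E\int_0^Th(t,\x(t))\,dt$, and let $\bar\mu_T$ be the law of $\x(T)$. Then $\bar\mu$ has mass $T$, and $\tau=\int_{\K_u}g\,d\bar\mu$. Set
\[
\Lie v=\partial_tv+\nabla v\cdot f .
\]
By the chain rule, $(\mu,\mu_T)=(\bar\mu,\bar\mu_T)$ satisfies
\begin{equation}\label{eq:liouville}
\langle v(T,\cdot),\mu_T\rangle=\langle v(0,\cdot),\mu_0\rangle+\langle\Lie v,\mu\rangle
\end{equation}
for every $v\in\mathcal C^1(\K)$. This is the only fact about~\eqref{eq:ode} that we use.

\subsection{Infinite-dimensional linear program and its dual}
The primal program of~\cite{ccp}, in the variables $\widetilde\mu\in\mathcal M_+(\K_u)$, $\widehat\mu,\mu\in\mathcal M_+(\K)$ and $\mu_T\in\mathcal M_+(\X)$, is
\[
\mathtt P:\qquad p^\star=\sup\big\{\langle g,\widetilde\mu\rangle:\ \widetilde\mu+\widehat\mu=\mu,\ \text{\eqref{eq:liouville} holds for all }v\in\mathcal C^1(\K)\big\}.
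\]
Its dual, in the variables $v\in\mathcal C^1(\K)$ and $w\in\mathcal C(\K)$, is
\begin{align*}
\mathtt D:\qquad d^\star=\inf\ &\langle v(0,\cdot),\mu_0\rangle\\
\text{s.t. }&w-g\ge0\text{ on }\K_u,\qquad w\ge0\text{ and }-\Lie v-w\ge0\text{ on }\K,\qquad v(T,\cdot)\ge0\text{ on }\X .
\end{align*}
The next statement contains Theorems~1 and~2 of~\cite{ccp}.

\begin{thm}\label{thm:lp}
We have $p^\star=d^\star=\tau$. The supremum in $\mathtt P$ is attained with $\widetilde\mu$ equal to the restriction of $\bar\mu$ to $\K_u$.
\end{thm}
\begin{proof}
Given in the appendix.
\end{proof}

\section{Semidefinite and Sum-of-Squares Relaxation}
\subsection{Sum-of-squares certificates}
\begin{define}\label{def:module}
Let $A$ be described by $h_1\ge0,\dots,h_m\ge0$. Its \emph{quadratic module} $Q(A)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ih_i$ with every $\sigma_i$ SOS. Requiring each summand to have degree at most $2r$ defines $Q_{2r}(A)$.
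\end{define}
The set $Q(A)$ is closed under addition and under multiplication by squares, and it is the increasing union of the $Q_{2r}(A)$.

\begin{assume}\label{ass}
There is $R>0$ such that $R^2-|\x|^2\in Q(\X)$.
\end{assume}
This is the usual Archimedean condition. It is a standard equivalent form~\cite[Section~3.6]{laurent} of the hypothesis in~\cite[Theorem~3]{ccp} that $\{u\ge0\}$ is compact for some $u\in Q(\X)$.

Under Assumption~\ref{ass} we may take $T=R=1$. Indeed, passing to the variables $(t/T,\x/R)$ and multiplying $g$ by $T$ preserves degrees, quadratic modules, $\tau$ and the values of all programs in this paper. The three lemmas below are stated in this normalization. For a finite sum $p=\sum_\bdA c_\bdA(t)\x^\bdA$ with bounded coefficients, set
\[
\|p\|=\sum_\bdA\ \sup_{0\le t\le1}|c_\bdA(t)| .
\]
Since $\X$ lies in the unit ball, $|p|\le\|p\|$ on $\K$.

The first lemma supplies $w$, the second supplies $v$, and the third certifies the error.

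\begin{lem}\label{lem:w}
For every $\eps>0$ there is an SOS polynomial $w$ with $w-g\in Q(\K_u)$ and $\langle w,\bar\mu\rangle\le\tau+3\eps$.
\end{lem}

\begin{lem}\label{lem:v}
For every polynomial $w$ and every $\eps>0$ there is a polynomial $v$ with $v(1,\cdot)=0$ and $\|\Lie v+w\|<\eps$.
\end{lem}

\begin{lem}\label{lem:norm}
Under Assumption~\ref{ass}, every $p\in\R[t,\x]$ satisfies $\|p\|-p\in Q(\K)$.
\end{lem}

Lemma~\ref{lem:w} combines a penalization used in~\cite{schweighofer,ks} with a high-degree perturbation in the spirit of~\cite{ln}. Lemma~\ref{lem:v} is the main step. It rests on the classical majorant estimate for Lie series~\cite{groebner}; polynomial approximations over short time steps were also concatenated in~\cite{pp}, to build Lyapunov functions. Lemma~\ref{lem:norm} is a variant of a familiar bound by the coefficient norm; see~\cite{dkv} for related certificates.

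\subsection{Finite-dimensional approximations}
We consider all orders $r\ge1$ for which the programs are defined, that is, for which $g$ and the polynomials describing $\X$ and $\X_u$ have degree at most $2r$.

\subsubsection{SDP relaxation of $\mathtt P$}
Replace the measures by linear functionals $\widetilde y,\widehat y,y$ on $\R[t,\x]_{2r}$ and $y_T$ on $\R[\x]_{2r}$:
\begin{align*}
\mathtt P_r:\qquad p_r^\star=\sup\ &\langle g,\widetilde y\rangle\\
\text{s.t. }&\widetilde y+\widehat y=y,\qquad (y,y_T)\text{ satisfies \eqref{eq:liouville} whenever }v,\Lie v\in\R[t,\x]_{2r},\\
&\widetilde y\ge0\text{ on }Q_{2r}(\K_u),\qquad \widehat y,y\ge0\text{ on }Q_{2r}(\K),\qquad y_T\ge0\text{ on }Q_{2r}(\X).
\end{align*}
The last line says that the moment and localizing matrices are positive semidefinite. In~\cite{ccp}, equation~\eqref{eq:liouville} is imposed for all $v\in\R[t,\x]_{2r}$. The moments of degree above $2r$ that then appear occur in no other constraint, and eliminating them gives the program above.

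\subsubsection{SOS relaxation of $\mathtt D$}
Take $v,w\in\R[t,\x]_{2r}$ as multipliers for the two linear constraints. The Lagrangian dual of $\mathtt P_r$ is\footnote{The program $\mathtt D_r$ is introduced in~\cite{ccp} as this dual, but formula (34) there bounds $\deg\sigma_i$ instead of $\deg(\sigma_ih_i)$. That reading gives a value between $d^\star$ and $d_r^\star$, so our convergence result covers it as well. It does not give the dual of $\mathtt P_r$. For example, let $T=1$, $f=0$, $\mu_0=\delta_0$, $g=1+x^2$ and $\X=\X_u=\{1\pm x\ge0\}$. Then $p_1^\star=\infty$, because nothing bounds $\langle x^2,\widetilde y\rangle$ from above. Yet $(v,w)=(2-2t,2)$ would be feasible at $r=1$, because $2(1-x^2)=(1+x)^2(1-x)+(1-x)^2(1+x)$.}
\begin{align*}
\mathtt D_r:\qquad d_r^\star=\inf\ &\langle v(0,\cdot),\mu_0\rangle\\
\text{s.t. }&w-g\in Q_{2r}(\K_u),\qquad w\in Q_{2r}(\K),\qquad-\Lie v-w\in Q_{2r}(\K),\qquad v(T,\cdot)\in Q_{2r}(\X).
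\end{align*}

\begin{thm}\label{thm:main}
\textup{(a)} Under Assumption~\ref{ass}, we have $p_r^\star\le d_r^\star$, and both sequences decrease to $p^\star=d^\star=\tau$.

\textup{(b)} We have $p_r^\star=d_r^\star$ at every order $r$ for which the feasible set of $\mathtt P_r$ is bounded.

\textup{(c)} If $R^2-|\x|^2\in Q_2(\X)$ for some $R>0$, then all these feasible sets are bounded, so~\eqref{eq:main} holds at every order.
\end{thm}
\begin{proof}
Given in the appendix.
\end{proof}
Part (c) applies when the description of $\X$ includes a ball constraint, or box constraints $R_i^2-x_i^2\ge0$. Such constraints can always be added without changing $\X$.

\section{Examples}
We now show that the hypotheses of Theorem~\ref{thm:main} cannot be replaced by nonempty interiors. In both examples $T=1$, $g\equiv1$, and the sets $\X_u\subseteq\X$ are compact with nonempty interior. The system rests at a safe equilibrium, so $p^\star=\tau=0$. The proofs in the appendix do not depend on this section.

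\subsection{A duality gap at a finite order}
Let $n=1$, $f=0$, $\mu_0=\delta_0$ and
\[
\X=\{1+x^3\ge0,\ 2-x^3\ge0\},\qquad \X_u=\{x^3-1\ge0,\ 2-x^3\ge0\}.
\]
Both descriptions are Archimedean. Indeed, the two generators $h_1,h_2$ have a positive constant sum, so $h_1h_2=(h_1^2h_2+h_2^2h_1)/(h_1+h_2)$ lies in the module. Moreover, $R^2-x^2-h_1h_2$ is nonnegative, hence SOS, for large $R$. We claim that $p_2^\star=0$ and $d_2^\star\ge1/2$.

In $\mathtt P_2$, the test function $(1-t)x^2$ gives $\langle x^2,y\rangle=0$, hence $\langle x^2,\widetilde y\rangle=0$. The row indexed by $x$ in the moment matrix of $\widetilde y$ therefore vanishes, and $\langle x^3,\widetilde y\rangle=0$. Now $\langle x^3-1,\widetilde y\rangle\ge0$ forces $\langle1,\widetilde y\rangle=0$. This also shows that the strict feasibility asserted in~\cite{ccp} can fail.

Let $(v,w)$ be feasible for $\mathtt D_2$, and fix $t\in[0,1]$. The multipliers of the cubic generators are constants. The coefficients of $x^4$ in $w$ and in $-\partial_tv-w$ are thus nonnegative, and they sum to zero, so both vanish. Hence
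\[
w(t,x)=\sigma(x)+a(1+x^3)+b(2-x^3)=1+\sigma'(x)+a'(x^3-1)+b'(2-x^3),
\]
where $\sigma,\sigma'$ are SOS of degree at most $2$ and $a,b,a',b'\ge0$. Comparing coefficients of $x^3$ gives $a-b=a'-b'=:c$. At $x=0$, the two expressions give $w(t,0)\ge c$ and $w(t,0)\ge1-c$. Therefore $v(0,0)\ge\int_0^1w(t,0)\,dt\ge1/2$.

\subsection{Failure of convergence without Assumption~\ref{ass}}
We place a vector field on a variant of the non-Archimedean example of Jacobi and Prestel~\cite{jacobi}. Let
\begin{gather*}
\X=\{x_1-1\ge0,\ x_2-1\ge0,\ 3-x_1x_2\ge0,\ 1-x_3^2\ge0\},\qquad \X_u=\X\cap\{x_2-2\ge0\},\\
f=(x_1-1)\,(-2x_1x_3,\ -2x_2x_3,\ 1-x_3^2),\qquad\mu_0=\delta_{(1,1,0)} .
\end{gather*}
We claim that $d_r^\star\ge1$ for every $r$.

Order the monomials in $(x_1,x_2)$ lexicographically. For fixed $(t,x_3)\in J=[0,1]\times[-1,1]$, an element of $Q(\K)$ has the form $\sigma_0+(x_1-1)\sigma_1+(x_2-1)\sigma_2+(3-x_1x_2)\sigma_3$ with SOS $\sigma_i$. The leading exponents of the nonzero summands lie in different classes modulo $2$, so the leading terms cannot cancel. The sign of the leading coefficient of the sum is thus determined by its leading exponent.

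Let $(v,w)$ be feasible for $\mathtt D_r$, so that $-\Lie v\in Q(\K)$. Suppose that $v$ has leading term $c(t,x_3)x_1^ix_2^j$ with $m=i+j\ge1$. No monomial of $\Lie v$ exceeds $x_1^{i+1}x_2^j$, whose coefficient is $b=(1-x_3^2)\partial_{x_3}c-2mx_3c$. By the previous paragraph, $b$ does not change sign on $J$. But
\[
\partial_{x_3}\big[(1-x_3^2)^mc\big]=(1-x_3^2)^{m-1}b ,
\]
so $(1-x_3^2)^mc$ is monotone in $x_3$ and vanishes at $x_3=\pm1$. This gives $c=0$, a contradiction.

Hence $v$ depends only on $(t,x_3)$, and $\Lie v$ does not depend on $x_2$. Since $(1,2,0)\in\X_u$, we obtain $-\Lie v(t,1,1,0)=-\Lie v(t,1,2,0)\ge1$. By~\eqref{eq:liouville}, the cost of $(v,w)$ is at least $1$.

\section{Conclusion}
In this paper, we have derived exactness, LP duality and convergence for the hierarchy of~\cite{ccp} from one family of SOS certificates. Measuring the transport error by its coefficients is what makes the certificates elementary. The construction uses the linearity of the transport equation, so it does not cover the control problems of~\cite{khj,jp,stl}. We have not estimated the rate of convergence.

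\appendices
\section{}
We use the Weierstrass theorem and two classical facts about functions of one variable.
\begin{itemize}
\item[(F1)] A polynomial that is nonnegative on $\R$ is SOS. One that is nonnegative on $[0,1]$ equals $\sigma_0+t(1-t)\sigma_1$ with $\sigma_0,\sigma_1$ SOS. Both follow by factoring over $\R$, since each class is closed under sums and products, and the second contains $t=t^2+t(1-t)$ and $1-t=(1-t)^2+t(1-t)$.
\item[(F2)] For a bounded function $c$ on $[0,1]$, the Bernstein polynomials $B_jc=\sum_{i=0}^jc(i/j)\binom ji t^i(1-t)^{j-i}$ satisfy $|B_jc|\le\sup|c|$ on $[0,1]$. They converge to $c$ at each point of continuity, and uniformly if $c$ is continuous~\cite[Theorem~1.1.1]{lorentz}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Let the inequalities $h_i\ge0$ describe $\X_u$, and consider
\[
q=g+\sum_ih_ia_i^2,\qquad a_i=\lambda\,(-h_i)_+ .
\]
On $\K_u$ we have $q=g\ge0$, and on $\K\setminus\K_u$ we have $q\downarrow-\infty$ as $\lambda\uparrow\infty$. By dominated convergence, $\langle q_+,\bar\mu\rangle<\tau+\eps$ for some $\lambda$. Replace the $a_i$ by polynomials so close to them on $\X$ that this inequality persists. Now $q$ is a polynomial, and $q-g\in Q(\K_u)$.

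Take $M>\max_\K|q|$ and a polynomial $F_0$ with $s_+\le F_0(s)\le s_++\eps$ on $[-2M,2M]$. Set $F(s)=F_0(s)+\eps(s/M)^{2k}$, with $k$ so large that the last term exceeds $|s|+|F_0(s)|$ for all $|s|\ge2M$. Then $F(s)\ge s_+$ on $\R$, so $F(s)$ and $F(s)-s$ are SOS by (F1). Hence $w=F(q)$ is SOS, and
\[
w-g=(F(q)-q)+(q-g)\in Q(\K_u).
\]
Finally, $w\le q_++2\eps$ on $\K$, and $\bar\mu$ has mass $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:v}]
\emph{Step size.} For $p\in\R[t,\x]$, let $|p|_1$ be the sum of the absolute values of its coefficients, so that $\|p\|\le|p|_1$. Choose $C\ge1$ with $\deg f_i\le C$ and $|f_i|_1\le C$ for all $i$. If $\deg p\le\ell$, then checking on monomials gives $|\Lie p|_1\le C\ell\,|p|_1$ and $\deg\Lie p\le\ell+C$. By induction, $|\Lie^kp|_1\le C^{2k}(\ell+1)\cdots(\ell+k)\,|p|_1$. Fix an integer $N\ge2C^2$. Then, for \emph{every} polynomial $p$,
\begin{equation}\label{eq:tail}
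\frac{\|\Lie^kp\|}{N^k\,k!}\le2^{-k}\binom{\ell+k}{\ell}|p|_1\longrightarrow0\qquad(k\to\infty).
\end{equation}

\emph{Taylor steps.} Given a polynomial $u$ and a time $s\in\{1/N,2/N,\dots,1\}$, put $p=\Lie u+w$ and
\[
u_k=u+\sum_{j=1}^k\frac{(s-t)^j}{j!}\,\Lie^{j-1}p .
\]
Then $u_k(s,\cdot)=u(s,\cdot)$. When $\Lie$ is applied, the sum telescopes:
\[
\Lie u_k+w=\frac{(s-t)^k}{k!}\,\Lie^kp .
\]
By~\eqref{eq:tail}, we can choose $k$ so that this error, restricted to $s-1/N\le t\le s$, has norm below $\eps/N$.

Start from $u=0$ and $s=1$. Define $V=u_k$ on $[s-1/N,s]$, replace $(u,s)$ by $(u_k,s-1/N)$, and repeat. After $N$ steps, $V$ is a polynomial in $\x$ whose coefficients are continuous and piecewise polynomial on $[0,1]$. It satisfies $V(1,\cdot)=0$, and $e=\Lie V+w$ satisfies $\|e\|<\eps$. At the breakpoints we use left derivatives.

\emph{Smoothing in time.} Write $\partial_tV=e-b$, where $b=w+\nabla V\cdot f$ has continuous coefficients. Let $B_j$ act on each coefficient, and define the polynomials
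\[
v_j(t,\x)=-\int_t^1(B_j\partial_tV)(s,\x)\,ds .
\]
They vanish at $t=1$ and have bounded degree in $\x$. By (F2) and bounded convergence, $\|v_j-V\|\to0$. Moreover,
\[
\Lie v_j+w=B_je+(b-B_jb)+\nabla(v_j-V)\cdot f .
\]
The first term has norm at most $\|e\|<\eps$, and the other two tend to zero in norm. Take $v=v_j$ with $j$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Adding squares to $1-|\x|^2$ gives $1-x_i^2\in Q(\K)$. The identity $1-a^2b^2=(1-a^2)+a^2(1-b^2)$ then gives $1-\x^{2\bdA}\in Q(\K)$ for every $\bdA$. For a nonzero term $c(t)\x^\bdA$ of $p$, with $m=\max_{[0,1]}|c|$, we have
\[
2m\,(m-c\,\x^\bdA)=(c-m\,\x^\bdA)^2+(m^2-c^2)+m^2(1-\x^{2\bdA})\in Q(\K),
\]
where (F1) applies to $m^2-c^2$. Divide by $2m$ and sum over the terms of $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp} and Theorem~\ref{thm:main}(a)]
Splitting $\bar\mu$ into its restrictions to $\K_u$ and $\K\setminus\K_u$, and taking $\mu_T=\bar\mu_T$, gives a feasible point of $\mathtt P$ with value $\tau$. Any feasible points of $\mathtt P$ and $\mathtt D$ satisfy
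\[
\langle g,\widetilde\mu\rangle\le\langle w,\widetilde\mu\rangle\le\langle w,\mu\rangle\le\langle-\Lie v,\mu\rangle\le\langle v(0,\cdot),\mu_0\rangle ,
\]
and the same chain holds for $\mathtt P_r$ and $\mathtt D_r$. Feasible points of $\mathtt P$ and of $\mathtt P_{r+1}$ restrict to feasible points of $\mathtt P_r$. Feasible points of $\mathtt D_r$ are feasible for $\mathtt D_{r+1}$ and for $\mathtt D$. Thus $p_r^\star$ and $d_r^\star$ are non-increasing, and
\begin{equation}\label{eq:sandwich}
\tau\le p^\star\le p_r^\star\le d_r^\star,\qquad p^\star\le d^\star\le d_r^\star .
\end{equation}

Suppose that Assumption~\ref{ass} holds, with $T=R=1$. Given $\eps>0$, take $w$ from Lemma~\ref{lem:w} and then $v$ from Lemma~\ref{lem:v}. As in~\cite[Section~5]{khj}, shift $v$ to $v_\eps=v+\eps(1-t)$. Then $v_\eps(1,\cdot)=0$, and Lemma~\ref{lem:norm} gives
\[
-\Lie v_\eps-w=\eps-(\Lie v+w)\in Q(\K).
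\]
So $(v_\eps,w)$ is feasible for $\mathtt D_r$ for all large $r$. By~\eqref{eq:liouville}, its cost is
\[
\langle v_\eps(0,\cdot),\mu_0\rangle=\langle-\Lie v_\eps,\bar\mu\rangle\le\langle w,\bar\mu\rangle+2\eps\le\tau+5\eps .
\]
Hence $\lim_rd_r^\star\le\tau$, and~\eqref{eq:sandwich} yields both statements.

Theorem~\ref{thm:lp} does not need Assumption~\ref{ass}, because adding a redundant ball constraint to $\X$ changes none of $\mathtt P$, $\mathtt D$ and $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Here we follow the argument of Josz and Henrion~\cite{jh}; see also~\cite{tacchi}. A finite-dimensional SDP with a nonempty bounded feasible set has the same value as its Lagrangian dual~\cite[Theorem~30.4]{rockafellar}. Since $\mathtt P_r$ is feasible, this gives (b).

For (c), take $T=R=1$. The test functions $1$ and $1-t$ give $\langle1,y_T\rangle=\langle1,y\rangle=1$. The cone $Q_2(\K)$ contains each $1-x_i^2$, and also $1-t^2=(1-t)^2+2t(1-t)$. Thus $\langle z^2m^2,y\rangle\le\langle m^2,y\rangle$ for every variable $z$ and every monomial $m$ of degree below $r$. By induction, the diagonal entries of the moment matrix of $y$ are at most $1$. The same argument applies to $y_T$. The bound passes to $\widetilde y$ and $\widehat y$, whose moment matrices are positive semidefinite and sum to that of $y$. Every moment is therefore an entry of a positive semidefinite matrix with diagonal entries at most $1$, and so lies in $[-1,1]$.
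\end{proof}

\end{document}
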